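# Polylogarithmic List Estimation in a Discontinuous Single-Index Multiplicative Model with Errors Centred Given the Index

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how much a jump of the link function reveals about the index of a single-index multiplicative model. As in the conditions of Chen and Yang, the relative error is centred only conditionally on the index. A single distribution is constructed that satisfies those conditions for a Cantor set of indices, so no consistent estimator exists. Nevertheless, for bounded covariates with a bounded density, and under Lipschitz and second moment bounds near one jump, a list of $O((\log n)^A)$ directions locates the index with expected error $O(1/n)$ in every fixed dimension. When the jump size $d$ is small, both absolutely and relative to the noise level $\sigma$, a list of polylogarithmic length is necessary for any polynomial rate. For two covariates and $\sigma^2\le d\le c\sigma$, the optimal exponent of $\log n$ has exact order $\sigma^2/d^2$.

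**Keywords** Discontinuous link function, Identified set, List estimation, Minimax lower bound, Single-index multiplicative model

**2020 MR Subject Classification** 62G05, 62C20, 44A12

## 1 Introduction

Regression functions with jumps arise whenever a system changes regime at a threshold. For one predictor, [8] developed a local linear smoother that preserves such jumps, and [10, 13] treated single-index models. For positive responses, [5] introduced the least product relative error (LPRE for short) criterion. Chen and Yang [6] combined these lines of work in the model

$$Y=\exp(g(U))\varepsilon,\qquad U=X^{\mathrm T}\beta_0,\qquad E\{\varepsilon-\varepsilon^{-1}\mid U\}=0, \tag{1.1}$$

where $\beta_0\in\mathbb R^p$ is a unit vector and $g$ is piecewise smooth. Their Theorem 3.4 states that $\beta_0$ is estimated at rate $n^{-1/2}$ under their Conditions (C1)–(C5).

The moment restriction in (1.1), taken from their Condition (C5), conditions on $U$ and not on $X$. Every direction satisfies it with a suitable link, so only the regularity of that link, and above all its jump, can distinguish $\beta_0$. We ask how far this goes.

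Earlier results do not answer the question. In change-plane regression, [11] obtained the rate $1/n$, but with errors independent of all covariates. The idea that a discontinuity can replace exogeneity is due to [16], where the threshold variable is known. In harmonic analysis, the exceptional set estimates of [14] bound by one the Hausdorff dimension of the set of directions in which a compactly supported $L^2$ function has a discontinuous projection. For $p=2$ this excludes nothing.

Since $\beta_0$ turns out not to be identified, we let the statistician report $L$ directions, as in list-decodable learning (see [3]). Let $R_n(L)$ be the minimax expected distance from $\beta_0$ to the list. We assume that $X$ is bounded with a bounded density and that $g$ has a jump of size at least $d$. Near that jump, we assume Lipschitz bounds and $E\{(\varepsilon-\varepsilon^{-1})^2\mid U\}\le\sigma^2$. These are Conditions (A1)–(A4) below. For each fixed $p\ge2$ we prove

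$$\exp(-C_*L^{1/A_-})\le R_n(L)\le C_*\{n^{-1}+\exp(-c_*L^{1/A})\}. \tag{1.2}$$

The lower bound holds with $A_-\asymp\min\{\sigma^2/d^2,1/d\}$, provided this minimum and the regularity constant of the class are large enough. The exponent $A$ is finite for every $p$, and $A\le C(1+\sigma^2/d^2)$ for $p=2$.

Thus the conditions of [6] alone support no rate for a single estimate, whereas polylogarithmically many candidates attain the change-plane rate. In place of the dimension bound one, the Lipschitz conditions give an identified set with polylogarithmic covering numbers. To our knowledge, both sides of (1.2) are new.

Section 2 describes the list estimator, and Section 3 proves the upper bound. Section 4 constructs the example and proves the lower bound. Section 5 records what remains open.

## 2 Estimation Procedures

Fix $p\ge2$, $B\ge1$, $\sigma>0$ and $d\in(0,1]$. Put $q=p-1$ and $K=1+\sigma^2/d^2$. We observe $n\ge3$ independent copies of $(X,Y)\sim P$, with empirical measure $P_n$.

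### 2.1 Preliminary remarks on identification

If $Y$ and $Y^{-1}$ are integrable, any unit vector $\beta$ satisfies the restriction in (1.1) with the link

$$g_\beta(u)=\frac12\log\frac{E\{Y\mid X^{\mathrm T}\beta=u\}}{E\{Y^{-1}\mid X^{\mathrm T}\beta=u\}}.$$

In particular, $\beta_0$ need not minimize the population LPRE criterion. We therefore retain every hyperplane across which the means of $Y$ and $Y^{-1}$ resemble a step at all observable scales.

### 2.2 Screening of jump hyperplanes

Let $S=\log(n/\log n)$. A *depth* is an integer $s\in[s_0,S-s_0]$. At depth $s$, put

$$r=\mathrm e^{-s},\qquad h=\min(s,S-s)/16,\qquad \eta=\mathrm e^{-h},$$

so that

$$r\le\eta^{16},\qquad \frac{\log n}{nr}\le\eta^{16}. \tag{2.1}$$

Let $\bar Y$ be $Y$ clipped to $[\eta^3,\eta^{-3}]$, and let $V=(\bar Y,\bar Y^{-1})^{\mathrm T}$.

We say that $(\beta,\tau)\in\mathbb S^{q}\times[-1,1]$ *passes the $(Q,k)$-test* at depth $s$ if there are $a,v_-,v_+\in\mathbb R^2$ of norm at most $C_1$, with $a^{\mathrm T}(v_+-v_-)=1$, such that the following holds. For every interval $I\subset[-1/\eta,1/\eta]$, the slab $\Sigma_I=\{(X^{\mathrm T}\beta-\tau)/r\in I\}$ satisfies

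$$\big|r^{-1}Q(V1_{\Sigma_I})-v_-|I\cap\mathbb R_-|-v_+|I\cap\mathbb R_+|\big|\le k\eta, \tag{2.2}$$

$$r^{-1}Q\big((a^{\mathrm T}V)^21_{\Sigma_I}\big)\le C_0K|I|+k\eta. \tag{2.3}$$

**Step 1** Accept the pairs that pass the $(P_n,2)$-test at every depth. Let $\widehat{\mathcal B}_n$ be the set of their directions.

**Step 2** Report $L$ unit vectors whose covering radius for $\widehat{\mathcal B}_n$ is within $1/n$ of the smallest possible.

Acceptance is a semialgebraic condition, so the list can be chosen measurably from a countable dense set.

### 2.3 Selection of parameters

The constants $C_0=C_0(p,B)$ and $C_1=C_1(p,B,\sigma,d)$ are specified in the proof of Lemma 3.1. The integer $s_0=s_0(p,B,\sigma,d)$ is chosen last and is large. Since $h\ge s_0/16$, this makes $\eta$ as small as we need. No constant in Lemmas 3.1–3.4 depends on $s_0$.

## 3 Asymptotic Properties

We consider laws $P$ satisfying the following condition.

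(A1) $Y>0$, $|X|\le1$, and $X$ has a density $f_X\le B$.

A pair $(\beta,\tau)$ with $|\beta|=1$ is *admissible* for $P$ if there is a link $g$ such that, with $U=X^{\mathrm T}\beta$ and $\varepsilon=Y\mathrm e^{-g(U)}$, the following hold on $|u-\tau|\le1/B$.

(A2) $|g|\le B$, $g$ is $B$-Lipschitz on each side of $\tau$, and $|g(\tau+)-g(\tau-)|\ge d$.

(A3) $E\{\varepsilon-\varepsilon^{-1}\mid U=u\}=0$ and $\sigma_*^2(u)=E\{(\varepsilon-\varepsilon^{-1})^2\mid U=u\}\le\sigma^2$.

(A4) The density $f$ of $U$ and $F(u)=E\{\varepsilon+\varepsilon^{-1}\mid U=u\}$ are $B$-Lipschitz, and $f\ge1/B$.

**Remark 3.1** Apart from making constants explicit, these conditions add three requirements to those of [6]: the bounded joint density, the lower bound on $f$, and Lipschitz continuity of $F$ in place of continuity. They impose nothing on the link or the error away from one jump.

The *identified set* $\mathcal B(P)$ consists of the directions of admissible pairs. Define

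$$R_n(L)=\inf_{\widehat{\mathcal L}}\ \sup_P\ \sup_{\beta\in\mathcal B(P)}E_P\,\mathrm{dist}(\beta,\widehat{\mathcal L}),$$

where $\widehat{\mathcal L}$ ranges over data-dependent lists of at most $L$ unit vectors. Let $N(\cdot,\delta)$ denote the covering number by $\delta$-balls of the sphere.

In this section $C$ depends only on $p$ and $B$. The constants $C_*$, $c_*$ and those implied by $O(\cdot)$ may also depend on $\sigma$ and $d$. We need four lemmas.

**Lemma 3.1** *Under* (A1)*, with probability at least $1-1/n$, every admissible pair is accepted, and every accepted pair passes the $(P,3)$-test at every depth.*

**Proof** For an admissible pair, put $\Delta=g(\tau+)-g(\tau-)$, $J=f(\tau)F(\tau)\sinh\Delta$, and

$$v_\pm=\tfrac12f(\tau)F(\tau)\big(\mathrm e^{g(\tau\pm)},\mathrm e^{-g(\tau\pm)}\big)^{\mathrm T},\qquad a=J^{-1}\big(\mathrm e^{-g(\tau-)},-\mathrm e^{g(\tau-)}\big)^{\mathrm T}.$$

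Since $2\le F\le(4+\sigma^2)^{1/2}$ and $1/B\le f\le C$, we have $|J|\ge2|\Delta|/B$, and the three norms are bounded by a constant $C_1$. Also $a^{\mathrm T}(v_+-v_-)=1$.

The functions $f(u)E\{Y^{\pm1}\mid U=u\}=fF\mathrm e^{\pm g}/2$ are $C_*$-Lipschitz on each side of $\tau$. Clipping changes them by $O(\eta^3)$, because $E\{Y^{\pm2}\mid U=u\}\le C_*$. Hence for $Q=P$ the left side of (2.2) is $O(\eta^{-1}(r/\eta+\eta^3))$, which is at most $\eta$.

With $\gamma=g(U)-g(\tau-)$, clipping gives

$$|Ja^{\mathrm T}V|\le|(\varepsilon-\varepsilon^{-1})\cosh\gamma+(\varepsilon+\varepsilon^{-1})\sinh\gamma|.$$

On the slabs, $|\gamma|\le2|\Delta|\le4B$. Thus $fE\{(a^{\mathrm T}V)^2\mid U\}\le C(\sigma^2+\Delta^2)/J^2\le C_0K$ there. So the pair passes the $(P,1)$-test.

We now use the relative deviation inequality of Vapnik and Chervonenkis (see [1, Theorem 5.1]). For a class of sets of VC dimension $D$, with probability at least $1-1/n$, every set $G$ in the class satisfies

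$$|P_nG-PG|\le C_D\{(PG\cdot\log n/n)^{1/2}+\log n/n\}.$$

Apply this to products of a slab in $X$ and an interval in $Y$. The functions $\bar Y^j$, $|j|\le2$, are monotone and bounded by $\eta^{-6}$, and $P\Sigma_I\le Cr/\eta$. Integrating over level sets and using (2.1), we see that exchanging $P$ and $P_n$ changes the left sides of (2.2)–(2.3) by $O(\eta^{-6}\eta^{15/2})\le\eta$. This proves both claims. □

Give pairs the metric $\max(|\beta-\beta'|,|\tau-\tau'|)$. A *cluster* at depth $s$ is a set of pairs of diameter at most $r$, all passing the $(P,3)$-test at that depth. Choose any member $(\beta^\circ,\tau^\circ)$ as a base, and write each member as

$$\beta=c_\beta(\beta^\circ-r\xi),\qquad \tau=c_\beta(\tau^\circ+rz),\qquad c_\beta=\beta^{\mathrm T}\beta^\circ,$$

with $\xi\in(\beta^\circ)^\perp\cong\mathbb R^q$. Then $|\xi|,|z|\le2$ and $|\beta-\beta^\circ|\le r|\xi|\le2|\beta-\beta^\circ|$. Any two members satisfy $|\beta-\beta'|\le r|\xi-\xi'|$.

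The next lemma shows that the members are approximate zeros of nondegenerate entire functions. Analytic dependence on the direction is a classical tool in tomography (see [15]).

**Lemma 3.2** *For every cluster and base there is $t_0\in\mathbb R^q$, with $\ell:=1+|t_0|\le C\sqrt K$, and there are entire functions $\Psi_\omega$ on $\mathbb C^q$, $1\le\omega\le1/\eta$, with the following properties.*

(i) *On the cluster, $|\tau-\tau^\circ|\le C_*(|\beta-\beta^\circ|+r\eta)$.*

(ii) *On the cluster, $|\Psi_\omega(\xi)|\le C_*\omega\eta$. On $\mathbb C^q$, $|\Psi_\omega(\xi)|\le C\sqrt K\mathrm e^{2\omega\ell|\xi|}$.*

(iii) *Let $\Lambda=CK$ with $C$ large. For each real unit vector $e$, there is a real $\lambda$ with $|\lambda|\le\Lambda/\{\omega(1+|e^{\mathrm T}t_0|)\}$ and $|\Psi_\omega(\lambda e)|\ge1/2$.*

**Proof** Write $x=(\tau^\circ+ry)\beta^\circ+t$ with $t\perp\beta^\circ$. Using the vector $a$ of the base, define

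$$m(t,y)=f_X(x)E\{a^{\mathrm T}V\mid X=x\}1\{|y|\le1/\eta\}.$$

This function vanishes for $|t|>1$. By (A1), (2.3) and the Cauchy–Schwarz inequality, every interval $I$ with $|I|\ge\eta$ satisfies

$$\iint_{y\in I}m^2\le CK|I|,\qquad \iint_{y\in I}|m|\le C\sqrt K|I|. \tag{3.1}$$

For a member of the cluster, $(x^{\mathrm T}\beta-\tau)/r=c_\beta(y-\xi^{\mathrm T}t-z)$. Let $\chi$ have bounded variation, integral zero and support in $[-1/(2\eta),1/(2\eta)]$. Integrating (2.2) by parts gives

$$\iint m\,\chi(y-\xi^{\mathrm T}t-z)=J'\int_0^\infty\chi+O(\eta\,\mathrm{TV}(\chi)). \tag{3.2}$$

Here $J'=c_\beta a^{\mathrm T}(v_+-v_-)$ uses the vectors $v_\pm$ of that member. At the base, $J'=1$.

(i) Take $\chi(u)=\eta\chi_1(\eta u)$, where $\chi_1$ is smooth, odd, supported in $[-1/4,1/4]$, and $\int_0^\infty\chi_1=1$. By (3.1), the left side of (3.2) differs from its value at the base by $O(\eta^2\eta^{-1})$. Hence $J'=1+O(\eta)$.

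Next take $\chi(u)=\chi_2(\eta(u+z))$, where $\chi_2$ is smooth, even, supported in $[-1/4,1/4]$, equal to one near zero, and of integral zero. Then

$$\iint m\,\chi_2(\eta(y-\xi^{\mathrm T}t))=-z+O(\eta).$$

Subtract the same identity at the base and expand in $\xi$. This yields

$$z=\xi^{\mathrm T}t_0+O(\eta),\qquad t_0:=\eta\iint t\,m(t,y)\chi_2'(\eta y). \tag{3.3}$$

By (3.1), $|t_0|\le C\sqrt K$. Since $|\tau-\tau^\circ|\le r|z|+|\beta-\beta^\circ|^2$, claim (i) follows.

(ii) Let $\phi(u)=\{\sin(u/4)/(u/4)\}^4$ and $\psi=-\phi'$. Then $\psi$ is odd and $\int_0^\infty\psi=1$. Each of $\phi,\psi,\psi'$ is bounded by $C\mathrm e^{|\mathrm{Im}\,u|}(1+|\mathrm{Re}\,u|)^{-4}$. Set

$$\Psi_\omega(\xi)=\iint m(t,y)\,\omega\psi\big(\omega\{y-\xi^{\mathrm T}(t+t_0)\}\big)\,\mathrm dt\,\mathrm dy-1.$$

Summing (3.1) over strips of width $1/\omega$ bounds $|\Psi_\omega(\xi)|$ by $C\sqrt K(1+\omega\ell|\xi|)\mathrm e^{\omega\ell|\xi|}$. This gives the growth estimate.

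For a member of the cluster, restricting $\psi$ to $[-\omega/(4\eta),\omega/(4\eta)]$ changes the integral by $O(\eta^3)$. With this restriction, $\chi(u)=\omega\psi(\omega(u+z-\xi^{\mathrm T}t_0))$ has integral zero and variation $O(\omega)$. By (3.3), $\int_0^\infty\chi=1+O(\omega\eta)$. Now (3.2) gives $\Psi_\omega(\xi)=O(\omega\eta)$.

(iii) Let $\phi_0$ be a smooth density supported in $[-1,1]$, and put $\mathcal K(b,u)=\int\psi(u-bw)\phi_0(w)\,\mathrm dw$. Then

$$|\mathcal K(b,u)|\le C(1+|b|+|u|)^{-2}.$$

For $|b|\le1$ or $|u|\ge2|b|$, this follows from the decay of $\psi$. Otherwise, integration by parts gives $|\mathcal K|\le C|b|^{-1}\int|\phi(u-bw)|\,\mathrm dw\le Cb^{-2}$.

Let $\ell_e=1+|e^{\mathrm T}t_0|$ and $b(t)=\Lambda e^{\mathrm T}(t+t_0)/\ell_e$. If $t_1$ is the point of $[-1,1]$ nearest to $-e^{\mathrm T}t_0$, then $|b(t)|\ge\Lambda|e^{\mathrm T}t-t_1|/2$ for $|t|\le1$. Consequently,

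$$\int_{|t|\le1}\mathcal K(b(t),u)^2\,\mathrm dt\le C\Lambda^{-1}(1+|u|)^{-3}.$$

The average of $1+\Psi_\omega(\Lambda we/(\omega\ell_e))$ over $w\sim\phi_0$ equals $\iint m\,\omega\mathcal K(b(t),\omega y)$. By (3.1) and Cauchy–Schwarz on strips of width $1/\omega$, its modulus is at most

$$C\sqrt{K/\Lambda}\sum_{i\in\mathbb Z}(1+|i|)^{-3/2}\le\tfrac12.$$

This proves (iii). □

For $q\ge2$, the zeros of an entire function need not be isolated, so we need a substitute for counting them. The next proof uses the monotonicity underlying the double bracket flow of [2]. Bounding the number of scales by a monotone quantity follows the idea of [4].

**Lemma 3.3** *Let $\xi_1,\dots,\xi_N\in\mathbb R^q\setminus\{0\}$ satisfy $|\xi_{k+1}|\le|\xi_k|/2$. Suppose that for each $k$ there is an entire function $H_k$, vanishing at all the $\xi_j$, such that*

$$|H_k(|\xi_k|\zeta)|\le\Gamma\mathrm e^{\Gamma|\zeta|}\ \text{ on }\mathbb C^q,\qquad |H_k(\lambda_k\xi_k)|\ge\tfrac14\ \text{ for some }\lambda_k\in[-\tfrac12,\tfrac12].$$

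*Then $N\le N_0(q,\Gamma)$.*

**Proof** We work in the Fock space of entire functions with $\|H\|^2=\pi^{-q}\int|H(\zeta)|^2\mathrm e^{-|\zeta|^2}$. It has the orthonormal basis $\zeta^\alpha/\sqrt{\alpha!}$. For real $v$, the function $k_v(\zeta)=\mathrm e^{v^{\mathrm T}\zeta}$ satisfies $\langle H,k_v\rangle=H(v)$ and $\|k_v\|^2=\mathrm e^{|v|^2}$.

Let $\mathcal N$ multiply $\zeta^\alpha$ by $|\alpha|$. For $u\in\mathbb R$, let $\Pi(u)$ be the orthogonal projection onto the span of the linearly independent vectors $k_{\mathrm e^{-u}\xi_j}$, $j\le N$. Each of them solves $k'=-\mathcal Nk$, so

$$\Pi'=-(I-\Pi)\mathcal N\Pi-\{(I-\Pi)\mathcal N\Pi\}^*.$$

The function $T(u)=\mathrm{tr}(2^{-\mathcal N}\Pi(u))$ takes values in $[0,2^q]$. The matrix of $\Pi$ is real and symmetric, and $\Pi_{\alpha\alpha}=\sum_\gamma\Pi_{\alpha\gamma}^2$. Therefore

$$T'=-2\sum_{\alpha,\gamma}2^{-|\alpha|}(|\alpha|-|\gamma|)\Pi_{\alpha\gamma}^2=\sum_{\alpha,\gamma}(2^{-|\alpha|}-2^{-|\gamma|})(|\gamma|-|\alpha|)\Pi_{\alpha\gamma}^2\ge0.$$

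The sums converge because $\Pi$ has finite rank and its range lies in the domain of $\mathcal N$. For $|\lambda|\le1/2$ and integers $0\le i<j$, we have $(\lambda^i-\lambda^j)^2\le5(2^{-i}-2^{-j})(j-i)$. Thus

$$\|\lambda^{\mathcal N}\Pi-\Pi\lambda^{\mathcal N}\|_{\mathrm{HS}}^2\le5T'.$$

Suppose that $|\xi_k|/2\le\mathrm e^u\le|\xi_k|$. Put $v=\mathrm e^{-u}\xi_k$ and $H(\zeta)=H_k(\mathrm e^u\zeta)$. Then $|v|\le2$, $\Pi k_v=k_v$, $\Pi H=0$, and $\|H\|$ is bounded in terms of $q$ and $\Gamma$. It follows that

$$\tfrac14\le|H(\lambda_kv)|=|\langle H,(\lambda_k^{\mathcal N}\Pi-\Pi\lambda_k^{\mathcal N})k_v\rangle|\le\mathrm e^2\|H\|\sqrt{5T'(u)}.$$

So $T'\ge c(q,\Gamma)>0$ on $N$ intervals of length $\log2$ with disjoint interiors. Since $T$ increases by at most $2^q$ in total, the lemma follows. □

**Lemma 3.4** *There is $A_0=A_0(p,B,K)$, with $A_0\le CK$ when $p=2$, for which the following holds. Every cluster at depth $s$ is a finite union of sets of diameters at most $\mathrm e^{-s_i}$, where the $s_i$ are integers satisfying*

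$$s<s_i\le s+h,\qquad \sum_i\exp\{-A_0(s_i-s)/h\}\le1. \tag{3.4}$$

**Proof** It suffices to split the cluster into sets whose directions have diameters at most $4r\rho_i$, where

$$\rho_i\ge\eta^{1/4},\qquad \sum_i\rho_i^{A_0/h}\le1/\mathrm e. \tag{3.5}$$

Indeed, Lemma 3.2(i), applied with bases in the $i$th set, bounds its diameter by $C_*r\rho_i$ with $C_*\ge1$. Take $s_i=s+\lfloor\log(1/(C_*\rho_i))\rfloor$. We have $\rho_i\le\mathrm e^{-h/A_0}$, and $(\mathrm eC_*)^{A_0/h}\le\mathrm e$ for large $s_0$. So (3.4) follows.

*Case $p=2$.* The function $H(\zeta)=\Psi_1(\zeta/\ell)$ is bounded by $C\sqrt K\mathrm e^{2|\zeta|}$, and $|H(\zeta_0)|\ge1/2$ for some $|\zeta_0|\le\Lambda$. Put $R=\Lambda+2\ell\le CK$. By Jensen's formula, $H$ has at most $M$ zeros in $|\zeta-\zeta_0|\le2R$, where $M=\lceil CK\rceil$. Write them, with multiplicity, as $\ell z_j$.

The quotient $H(\zeta)/\prod_j(\zeta-\ell z_j)$ has no zero in this disc. Its modulus is at least $c_*$ at $\zeta_0$, and at most $C_*$ by the maximum principle on $|\zeta-\zeta_0|\le3R$. Harnack's inequality bounds it below on $|\zeta-\zeta_0|\le R$. Hence every member of the cluster satisfies

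$$\prod_j|\xi-z_j|\le C_*|\Psi_1(\xi)|<\eta^{1/2}. \tag{3.6}$$

We now argue as in Cartan's lemma (see [12]). The radii $\varrho_k=(k/(\mathrm eM))^{h/(4M)}$, $1\le k\le M$, lie in $[\eta^{1/4},1]$. Their product is at least $\eta^{1/2}$, since $M!\ge(M/\mathrm e)^M$. By (3.6), each member $\xi$ is therefore the centre of an open disc of some radius $\varrho_k$ containing at least $k$ zeros.

Select disjoint discs greedily, largest first. Their indices satisfy $\sum_ik_i\le M$, and their doubles cover all the centres. Thus (3.5) holds with $\rho_i=\varrho_{k_i}$ and $A_0=4M$.

*Case $p\ge3$.* Let $\Gamma=CK^{3/2}$ with $C$ large. Fix an integer $N>\max(N_0(q,\Gamma),1)$, and put $\delta=\eta^{1/(N+2)}$. We claim that an $r\delta$-separated set of directions in the cluster has at most $C^N$ elements.

Otherwise, repeated pigeonholing gives subsets $E_1\supset\dots\supset E_N$, each with at least two elements, such that $\mathrm{diam}\,E_{k+1}\le\mathrm{diam}\,E_k/16$. Take a base with $\beta^\circ\in E_N$, and choose $\beta_k\in E_k$ with $|\beta_k-\beta^\circ|\ge\mathrm{diam}\,E_k/2$. The corresponding coordinates satisfy $|\xi_{k+1}|\le|\xi_k|/4$ and $|\xi_N|\ge\delta$.

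Put $\omega_k=2\Lambda/|\xi_k|\in[1,1/\eta]$ and

$$H_k(\xi)=\Psi_{\omega_k}(\xi)-\sum_j\Psi_{\omega_k}(\xi_j)\prod_{i\ne j}\frac{(\xi-\xi_i)^{\mathrm T}(\xi_j-\xi_i)}{|\xi_j-\xi_i|^2}.$$

By Lemma 3.2(ii), the subtracted polynomial has modulus at most $C_*\eta\delta^{-N}\mathrm e^{|\xi|}=C_*\delta^2\mathrm e^{|\xi|}$. For small $\eta$, Lemma 3.2(ii)–(iii) then show that the $H_k$ satisfy the hypotheses of Lemma 3.3. This contradicts the choice of $N$ and proves the claim.

A maximal separated set now gives (3.5), with all $\rho_i=\delta$ and $A_0=(N+2)(1+N\log C)$. □

**Theorem 3.1** *For the class defined by* (A1)–(A4)*, there is $A=A(p,B,K)<\infty$, with $A\le CK$ when $p=2$, such that the following hold.*

(i) *With probability at least $1-1/n$, we have $\mathcal B(P)\subset\widehat{\mathcal B}_n$ and $N(\widehat{\mathcal B}_n,\delta)\le C_*\log^A(\mathrm e/\delta)$ for all $\delta\in[1/n,1]$.*

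(ii) *$N(\mathcal B(P),\delta)\le C_*\log^A(\mathrm e/\delta)$ for all $\delta\in(0,1]$.*

(iii) *$R_n(L)\le C_*\{n^{-1}+\exp(-c_*L^{1/A})\}$ for all $n\ge3$ and $L\ge1$.*

**Proof** (i) Work on the event of Lemma 3.1. We may assume $S\ge2s_0$, since otherwise $n\le C_*$. Put $A_1=17A_0$ and $\Phi(x)=\{(S-x)/x\}^{A_1}$. For $s\le x\le s+h$,

$$-(\log\Phi)'(x)\ge A_1/\min(x,S-x)\ge A_0/h.$$

Hence (3.4) implies $\sum_i\Phi(s_i)\le\Phi(s)$.

Fix a depth $s_*$. Split the accepted pairs into at most $C_*$ clusters at depth $s_0$. Apply Lemma 3.4 repeatedly to every piece whose label $s$ is smaller than $s_*$. The process terminates, and the sum of $\Phi$ over the pieces never increases.

Each final label $x$ satisfies $s_*\le x\le17s_*/16$ and $S-x\ge15(S-s_*)/16$. Thus $\Phi(x)\ge c_*\Phi(s_*)$, and the number of final pieces is at most

$$C_*\frac{\Phi(s_0)}{\Phi(s_*)}\le C_*\Big(\frac{Ss_*}{S-s_*}\Big)^{A_1}\le C_*s_*^{2A_1}.$$

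This proves the covering bound for $\delta\ge\mathrm e^{-\lfloor S-s_0\rfloor}$. For smaller $\delta\ge1/n$, we have $\log(\mathrm e/\delta)\ge c_*\log n$. The directions of each piece at the last depth can be covered by $C_*(\log n)^q$ balls of radius $1/n$. So (i) holds with $A=2A_1+q$.

(ii) Apply (i) with any $n\ge\max(3,1/\delta)$.

(iii) For bounded $L$ the claim is trivial. For larger $L$, on the event in (i), $L$ balls of radius $\max\{1/n,\exp(1-c_*L^{1/A})\}$ cover $\widehat{\mathcal B}_n$. Off that event, the loss is at most $2$. □

**Remark 3.2** The jump is essential. Without it, take $Y$ independent of $X$. Then every direction fits (1.1), and every list has worst-case expected error at least $c_pL^{-1/(p-1)}$.

## 4 A Least Favourable Example

In this section $C$, $c$ and the constants in $O(\cdot)$ are absolute, while $C_M$ may depend on an integer $M\ge1$. We first construct a bounded planar function whose projections have the same jump in a Cantor set of directions.

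**Lemma 4.1** *There is $\kappa\in C_c^\infty(\mathbb R)$, supported in $[-1,1]$, such that*

$$\int\kappa=1,\qquad \int t^l\kappa(t)\,\mathrm dt=0\ \ (1\le l<M),\qquad \|\kappa\|_1\le C,\qquad \|\kappa\|_\infty\le CM.$$

*Moreover, for some $t_*>0$, both $\mathrm{supp}\,\kappa$ and $\mathrm{supp}\,\kappa+\mathrm{supp}\,\kappa$ avoid $(-t_*,t_*)$.*

**Proof** For a polynomial $Q$ of degree less than $M$, Bernstein's inequality gives $|Q'|\le2M\|Q\|_{[-1,1]}$ on $[-1/2,1/2]$. Hence $\|Q\|_{[-1,1]}\le2\|Q\|_E$, where $E=\{1/(4M)\le|t|\le1\}$. By the Hahn–Banach theorem, some signed measure $\nu$ on $E$, of total variation at most $2$, satisfies $\int Q\,\mathrm d\nu=Q(0)$ for all such $Q$.

Let $\phi_1$ be a smooth density supported in $[1/2,1]$. Then $\kappa_0(t)=\int\phi_1(t/x)|x|^{-1}\nu(\mathrm dx)$ has all the displayed properties.

Let $\varpi\ge0$ be smooth and $1$-periodic, with mean one and support in $[1/8,3/8]+\mathbb Z$. We take

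$$\kappa(t)=\varpi(Nt)\{\kappa_0(t)+\phi_1(t)Q_N(t)\},\qquad \deg Q_N<M.$$

The moment conditions form a linear system for $Q_N$. As $N\to\infty$, its matrix tends to the positive definite moment matrix of $\phi_1$, and its right side tends to zero. So a solution exists for large $N$, and $Q_N\to0$. The norm bounds follow, and we may take $t_*=1/(8N)$. □

**Lemma 4.2** *There are a Cantor set $\Theta\subset[-0.01,0.01]$, a Borel function $m$ on $\mathbb R^2$ and a function $k\ge0$ supported in $[-2,2]$, with the following properties.*

(i) *$|m(t,y)|\le k(t)$, $\|k\|_1\le C$ and $\|k\|_\infty\le CM$. For $|y|\ge1/2$, $m$ has the form $\kappa_1(t)\,\mathrm{sgn}\,y$.*

(ii) *For each $\theta\in\Theta$ there is an odd function $e_\theta$ with $\|e_\theta\|_{C^3}\le1$ such that*

$$\int m(t,u+\theta t)\,\mathrm dt=\mathrm{sgn}\,u+e_\theta(u)\quad\text{for almost every }u.$$

(iii) *For every $i\ge1$, $\Theta$ contains $2^i$ points at mutual distances at least $\exp(-C_M\mathrm e^{16i/M})$.*

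**Proof** *Construction.* Choose a function $v$ supported in some $[-R,R]$, with $|v|\le1$ and $\int u^lv(u)\,\mathrm du=0$ for $0\le l<M$, such that $v-\mathrm{sgn}$ is smooth and vanishes on $[-1,1]$. To obtain it, cut off $\mathrm{sgn}$ smoothly and cancel the moments by adding $\sum_lc_lR^{-l-1}\varphi_l(u/R)$. Here the $\varphi_l\in C_c^\infty(1/2,1)$ are dual to the monomials of degree less than $M$, and $R$ is large.

Starting from $\rho_0>0$, define

$$r_{j+1}=\rho_j^{1+4/M},\qquad \rho_{j+1}=r_{j+1}^{1+4/M}. \tag{4.1}$$

All ratios of consecutive scales are at most $\rho_0^{4/M}$. We take $\rho_0$ sufficiently small in terms of $M$, $\kappa$ and $v$.

Put $v_j(u)=v(u/r_j)-v(u/r_{j+1})$, reading $v(u/r_0)$ as $\mathrm{sgn}\,u$ and $r_0$ as $\infty$. Each $v_j$ is smooth and bounded by $2$. It vanishes for $|u|\le r_{j+1}$ and equals $\mathrm{sgn}\,u$ for $Rr_{j+1}\le|u|\le r_j$. Also $\sum_jv_j=\mathrm{sgn}$.

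A *word* is a finite or infinite sequence of signs $w_0,w_1,\dots$ with $w_{2i+1}=-w_{2i}$ whenever both are defined. Put $\theta_w=\sum_iw_i\rho_i$, and let $\Theta$ consist of the values $\theta_w$ for infinite words. Words that first differ at position $i$ give values at least $\rho_i$ apart. There are $2^i$ words of length $2i$, and $\rho_{2i}=\rho_0^{(1+4/M)^{4i}}$. This proves (iii).

For a word $w$ of length $j\ge0$, put $\theta_\pm=\theta_w\pm\rho_j$ and

$$\begin{aligned}D_w(t,y)={}&\kappa(t)v_j(y-\theta_+t)+\kappa(t)v_j(y-\theta_-t)\\&-\int\kappa(x)\kappa(t-x)\,v_j\big(y-\theta_+x-\theta_-(t-x)\big)\,\mathrm dx.\end{aligned}$$

This is a Boolean sum of two approximation operators, a device from interpolation theory (see [9]). We set $m_0=\sum_wD_w$, summing in order of length.

*Boundedness.* Let $k_0=|\kappa|+|\kappa|*|\kappa|$, so that $|D_w|\le4k_0(t)$. The function $D_w$ vanishes outside the tube

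$$T_w=\{t_*\le|t|\le2,\ |y-\theta_wt|\le2Rr_j\}.$$

Tubes of distinct words of the same length are disjoint, and extending a word shrinks its tube. Hence the nonzero terms at any point belong to a single branch.

Suppose that $(t,y)\in T_{w'}$, where $w'$ extends $w$ by at least two signs. If $w'_j=1$, then $|y-\theta_+t|\le r_{j+1}$. The three values of $v_j$ in $D_w$ are then $0$, $\mathrm{sgn}\,t$ and $\mathrm{sgn}(t-x)$, the last on the support of the integrand. If $w'_j=-1$, they are $-\mathrm{sgn}\,t$, $0$ and $-\mathrm{sgn}\,x$. In both cases

$$D_w(t,y)=w'_j\,b(t),\qquad b(t)=\kappa(t)\,\mathrm{sgn}\,t-\int\kappa(x)\kappa(t-x)\,\mathrm{sgn}\,x\,\mathrm dx.$$

Partial sums of the signs of a word lie in $\{-1,0,1\}$. At most two terms on a branch are not covered by the last identity. So all partial sums of $\sum_wD_w$ are bounded by $9k_0(t)$.

The tubes of words of length $j\ge1$ have total area at most $C_M2^jr_j$, which tends to zero. The series is therefore a finite sum outside a null set, on which we put $m_0=0$. For $|y|\ge1/2$, it equals $(2\kappa-\kappa*\kappa)(t)\,\mathrm{sgn}\,y$.

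*Projections.* The operators $\mathcal A_a\varphi(u)=\int\kappa(t)\varphi(u+at)\,\mathrm dt$ commute and have norm at most $C$ on $C^3$. Fix $\theta\in\Theta$, and write $\mathcal A_\pm=\mathcal A_{\theta-\theta_\pm}$. Then

$$\int D_w(t,\cdot+\theta t)\,\mathrm dt=(\mathcal A_++\mathcal A_--\mathcal A_+\mathcal A_-)v_j=v_j-(I-\mathcal A_+)(I-\mathcal A_-)v_j. \tag{4.2}$$

If $w$ is an initial segment of the word of $\theta$, then one of $a=\theta-\theta_\pm$ satisfies $|a|\le2\rho_{j+1}$. Taylor's formula for $v_j$, the moments of $\kappa$ and (4.1) give

$$\|(I-\mathcal A_a)v_j\|_{C^3}\le C_M\rho_{j+1}^Mr_{j+1}^{-M-3}=C_Mr_{j+1}.$$

Otherwise $j\ge1$, and both values satisfy $\rho_{j-1}\le|a|\le1$. Write $\mathcal A_av_j(u)=|a|^{-1}\int\kappa((x-u)/a)v_j(x)\,\mathrm dx$. Taylor's formula for $\kappa$ and the vanishing moments of $v_j$ give

$$\|\mathcal A_av_j\|_{C^3}\le C_Mr_j^{M+1}\rho_{j-1}^{-M-4}=C_Mr_j.$$

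Sum (4.2) over $w$, using dominated convergence on almost every line. The projection of $m_0$ is $\mathrm{sgn}\,u$ plus a function of $C^3$ norm at most $C_M\sum_{j\ge1}2^jr_j\le1$.

Finally, take $m(t,y)=\{m_0(t,y)-m_0(-t,-y)\}/2$ and $k(t)=9\{k_0(t)+k_0(-t)\}/2$. This replaces the remainder by its odd part, and proves (i) and (ii). □

**Theorem 4.1** *There are an absolute constant $c>0$ and a constant $B_0(p)$ such that the following holds. Suppose that $B\ge B_0(p)$ and*

$$M:=\lfloor c\min\{\sigma^2/d^2,1/d\}\rfloor\ge1.$$

*Then there are one law $P$ and a Cantor set of directions, all with positive first coordinate, each of which satisfies* (A1)–(A4)*. For each of them:*

- *the link has exactly one jump, of size $d$, and three bounded derivatives on each side of it;*
- *the index has a $C_c^\infty$ density;*
- *the functions $E\{\varepsilon^l\mid U=u\}$, $l=\pm1,\pm2$, are bounded and continuous.*

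*Moreover, with $A_-=M/24$, for all $\delta\in(0,1]$, $n$ and $L$,*

$$N(\mathcal B(P),\delta)\ge c_*\log^{A_-}(\mathrm e/\delta),\qquad R_n(L)\ge\exp(-C_*L^{1/A_-}).$$

**Proof** Let $\widetilde X$ have $p$ independent coordinates with a common smooth density, supported in $[-4,4]$ and equal to $c_0=1/7$ on $[-3,3]$. Write $y=\widetilde X_1$, $t=\widetilde X_2$ and $U=y-\theta t$ for $\theta\in\Theta$. The density of $U$ equals $c_0$ on $[-5/2,5/2]$.

Let $\chi$ be smooth, with $0\le\chi\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Take $W=CM\ge\|k\|_\infty$ and put $\pi=\chi(y)k(t)/W$. Then $E\{\chi m\mid U=u\}=c_0\mu(u)$ and $E\{\pi\mid U=u\}=\bar\pi(u)$, where

$$\mu(u)=\int\chi(u+\theta t)m(t,u+\theta t)\,\mathrm dt,\qquad \bar\pi(u)=\frac{c_0}W\int\chi(u+\theta t)k(t)\,\mathrm dt.$$

By Lemma 4.2, a version of $\mu$ equals $\mathrm{sgn}\,u+e_\theta(u)$ for $|u|\le3/4$, and equals $\mathrm{sgn}\,u\int\chi(u+\theta t)\kappa_1(t)\,\mathrm dt$ for $|u|\ge2/3$. Hence $\|\mu-\mathrm{sgn}\|_{C^3}\le C$ and $\mu(0\pm)=\pm1$. Also $\|\bar\pi\|_{C^3}\le C/M$, and $\bar\pi(0)$ does not depend on $\theta$.

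*The response.* Let $a=C_2Md$, with $C_2$ large. Taking $c$ small afterwards ensures $d\le a\le1$. Define

$$P(\log Y=0\mid\widetilde X)=1-\pi,\qquad P(\log Y=\pm ia\mid\widetilde X)=\frac\pi4\pm\frac{x_i\chi(y)m(t,y)}{2c_0},\quad i=1,2. \tag{4.3}$$

For $l=1,2$, this gives $E\{Y^{\pm l}\mid U=u\}=\alpha_l(u)\pm b_l\mu(u)$, where

$$\alpha_l=1+\bar\pi\Big(\frac{\cosh la+\cosh2la}2-1\Big),\qquad b_l=x_1\sinh la+x_2\sinh2la.$$

Choose $x_1,x_2$, independently of $\theta$, so that

$$b_l=\alpha_l(0)\tanh(ld/2),\qquad l=1,2. \tag{4.4}$$

With $y_i=x_i\sinh ia$, these equations read

$$y_1+y_2=b_1,\qquad y_2(\cosh2a-\cosh a)=b_2/2-b_1\cosh a.$$

The prescribed values satisfy $b_l=(ld/2)(1+O(a^2))$, and $\cosh2a-\cosh a\ge3a^2/2$. So the system has a solution with $|x_i|\le Cd/a$, where $C$ does not depend on $C_2$. For large $C_2$ we get $|x_i|\le c_0/(2W)$. Thus (4.3) is a probability law, and it does not depend on $\theta$.

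*The model conditions.* Let $g=\mathrm{artanh}(b_1\mu/\alpha_1)$, taken right continuous. The argument is $O(d)$, so for small $c$ the link has three bounded derivatives on each side of zero. By (4.4), $g(0\pm)=\pm d/2$. For $\varepsilon=Y\mathrm e^{-g(U)}$,

$$E\{\varepsilon^{\pm1}\mid U\}=(\alpha_1^2-b_1^2\mu^2)^{1/2},\qquad E\{\varepsilon^{\pm2}\mid U\}=\mathrm e^{\mp2g}(\alpha_2\pm b_2\mu).$$

By (4.4), both one-sided limits of $E\{\varepsilon^{\pm l}\mid U=u\}$ at zero equal $\alpha_l(0)/\cosh(ld/2)$. So these moments are continuous, $F$ is $C$-Lipschitz, and $E\{\varepsilon-\varepsilon^{-1}\mid U\}=0$. Furthermore,

$$\sigma_*^2=2(\alpha_2\cosh2g-1)-2b_2\mu\sinh2g\le C(a^2/M+d^2)\le\sigma^2$$

for small $c$. Now put $X=\widetilde X/(4\sqrt p)$ and $\beta_\theta=(1,-\theta,0,\dots,0)^{\mathrm T}/\sqrt{1+\theta^2}$. For $B\ge B_0(p)$, Condition (A1) holds and every $(\beta_\theta,0)$ is admissible.

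*The bounds.* The map $\theta\mapsto\beta_\theta$ is bi-Lipschitz, so Lemma 4.2(iii) gives the covering bound. Given $L$, choose $i$ with $2L\le2^i<4L$. Then $\mathrm e^{16i/M}\le(4L)^{24/M}$. Hence $\mathcal B(P)$ contains $2^i$ points separated by $\delta_L=\exp(-C_ML^{24/M})$.

Any list of length $L$ is at distance at least $\delta_L/2$ from at least half of these points. The data have the same law for all of them. Averaging over the points gives $R_n(L)\ge\delta_L/4$, which proves the theorem. □

**Remark 4.1** The example satisfies (C1), (C2) and (C5) of [6], with the Hölder condition in (C2) read between jumps. Their (C3) and (C4) concern only the kernel and the bandwidth. Hence the conclusion of [6, Theorem 3.4] cannot hold for any estimator under those five conditions alone. The root-$n$ consistent starting value required in [6, Remark 2.1] is an additional assumption. Our lower bound does not apply if one imposes the stronger restriction $E\{\varepsilon-\varepsilon^{-1}\mid X\}=0$.

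**Corollary 4.1** *Fix $\gamma\in(0,1)$, and let $L_n$ be the smallest $L$ with $R_n(L)\le n^{-\gamma}$. Under the hypotheses of Theorem* 4.1*,*

$$A_-\le\liminf_{n\to\infty}\frac{\log L_n}{\log\log n}\le\limsup_{n\to\infty}\frac{\log L_n}{\log\log n}\le A<\infty.$$

*If $p=2$ and $\sigma^2\le d\le\sqrt c\,\sigma$, with $c$ as in Theorem* 4.1*, then both limits lie between $c\sigma^2/(48d^2)$ and $C(B)\sigma^2/d^2$.*

**Proof** The first claim follows from Theorems 3.1(iii) and 4.1. In the stated range, $1/c\le\sigma^2/d^2\le1/d$. Therefore $M\ge c\sigma^2/(2d^2)$ and $K\le2\sigma^2/d^2$. □

## 5 Discussion

When the relative error is centred only given the index, a jump need not identify the index. Under (A1)–(A4), however, it confines the index to a set with polylogarithmic covering numbers, and a list of polylogarithmic length attains the rate $1/n$. For small jumps, a list of polylogarithmic length is already needed for the rate $n^{-1/2}$.

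The order of the exponent is determined only for $p=2$ and $\sigma^2\le d\le\sqrt c\,\sigma$. It remains open for $p\ge3$, and also for $d\ll\sigma^2$, where the positivity constraints in (4.3) limit our construction. The estimator uses known values of $B$, $\sigma$ and $d$, and its constants are large. An adaptive and computationally practical version would be of interest.
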